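# Two Labels per State: Optimal Compounding Error for Oracle-Based Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning with a general policy class that need not contain the expert. Like behavioral cloning and DAGGER, the learner accesses the class by solving supervised problems. We ask by what factor its trajectory-level squared Hellinger error must exceed that of the best policy in the class. The answer depends on the horizon $H$ and on the number $m$ of expert actions sampled at each visited state. With one label per state the optimal factor is $\Theta(H)$, whichever policy collects the data. A second label reduces it to $\Theta(H^{1/3})$. For all $2\le m\le H$ it is $(H/m)^{1/3}$ up to logarithmic factors. The upper bounds assume no convexity, realizability or coverage, and the factor does not depend on the number of actions. The lower bounds are unconditional and cover every learner that uses polynomially many episodes and supervised fits.

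## 1 Introduction

Imitation learning is a standard way to train controllers and to distill language models. Its two main algorithms, behavioral cloning (BC) and DAGGER (Ross et al., 2011), reduce the task to supervised learning: they minimize sums of per-state losses over a policy class. Lavington et al. (2022) showed that solving this subproblem gives DAGGER constant regret under any parameterization. Their result needs exact population losses and a class that contains the expert. For other classes, their guarantees require convexity in the parameters.

When the class contains the expert, log-loss BC is now known to have horizon-free error (Foster et al., 2024). Otherwise errors can compound. Rohatgi et al. (2025) measure this by the *approximation factor*, which compares the learner's error with the best error in the class. They obtain a constant factor from a min-max problem over whole trajectories, and prove an $\Omega(H)$ barrier for next-token methods that select each step's policy from the class. For linear softmax policies, Jiang et al. (2026) show that the best polynomial-time proper learner has factor $\Theta(\sqrt H)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

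These results leave two questions. (i) How much compounding is forced on an arbitrary reduction to supervised learning, which may iterate, reweight and combine policies? (ii) How much can be removed by querying the expert? We answer both.

### 1.1 Contributions

The table gives the factors at a fixed, small additive error.

| Labels per visited state | Upper bound | Lower bound |
|---|---|---|
| $m=1$ | $O(H)$ | $\Omega(H)$ |
| $m=2$ | $O(H^{1/3})$ | $\Omega(H^{1/3})$ |
| $2\le m\le H$ | $\tilde O((H/m)^{1/3})$ | $\tilde\Omega((H/m)^{1/3})$ |

**Calibrated Forward Training**: In Section 3 we give an algorithm that forecasts the joint law of the labels at each state, and discards an episode once its labels deviate too much from the learned policy. Its analysis reduces to an inequality about a single state (Theorem 3.2).

**Repeated Labels**: In Section 4 we prove this inequality. Relabeling each demonstrated state once gives the factor $O(H^{1/3})$ for every finite class (Theorem 4.1). We then extend the result to every $m$ (Theorem 4.2).

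**Lower Bounds**: In Section 5 we prove matching lower bounds with only two actions (Theorem 5.1). The learner may know the dynamics, choose its own roll-outs and losses, and output any policy. With one label per state, on-policy data collection therefore does not improve the worst-case factor.

## 2 Problem Formulation

Consider an episodic Markov decision process (MDP) with horizon $H$, a countable state set $\mathcal S$ and a finite action set $\mathcal A$. The state records the step $h$. A policy assigns a distribution $\pi(s)\in\Delta_{\mathcal A}$ to each state and induces a trajectory law $P^\pi$. The expert $\pi_e$ is arbitrary, and $\Pi$ is a finite list of policies.

Write $d^2(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$ for the squared Hellinger distance, and define
$$\mathrm{Err}(\pi)=d^2(P^\pi,P^{\pi_e}),\qquad \mathrm{OPT}=\min_{\pi\in\Pi}\mathrm{Err}(\pi).$$
If the total reward of an episode lies in $[0,1]$, the values of $\pi$ and $\pi_e$ differ by at most $\sqrt{\mathrm{Err}(\pi)}$. We seek a policy $\hat\pi$, possibly outside $\Pi$, with $\mathrm{Err}(\hat\pi)\le\Lambda\cdot\mathrm{OPT}+\varepsilon$ and the factor $\Lambda$ as small as possible. Throughout, $C$ denotes a universal constant that may change between occurrences.

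### 2.1 Reduction to Supervised Learning

In each episode the learner receives $m$ independent labels $y_h\sim\pi_e(s_h)^{\otimes m}$ at every visited state, and it may execute any action. Demonstrations and DAGGER with one sampled label per state both have $m=1$. Our algorithms always execute the first label, so their data are demonstrations with $m-1$ extra labels per state.

The class is accessed through a *supervised oracle*. Given states $s_i$ and losses $f_i:\Delta_{\mathcal A}\to\mathbb R$, the oracle returns the first policy in $\Pi$ that minimizes
$$\sum_i f_i(\pi(s_i)).\tag{1}$$
This is the follow-the-leader subproblem, with the losses chosen by the learner. The learner may also look up a policy by its index, which counts as an oracle call.

## 3 Calibrated Forward Training

We first state what is needed at one state, and then give the algorithm. A *forecast* is a distribution $\Gamma$ on $\mathcal A^m$, and a *monitor* is a function $W:\mathcal A^m\to\mathbb R$. Below, $p\in\Delta_{\mathcal A}$ stands for the expert's action distribution and $u\in\Delta_{\mathcal A}$ for that of a comparator. We write $\mathbb E_p$ for expectation under $p^{\otimes m}$, and set
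$$w=\mathbb E_pW,\qquad r=d(p,u).$$

**Definition 3.1 (Certificate).** Fix $\Gamma$ and $W$. A quantity $f(p,u)$ is *certified at cost $\Lambda$* if there are *tests* $T_u:\mathcal A^m\to\mathbb R$ such that, for all $p$ and $u$,
$$\mathbb E_\Gamma T_u\le0,\qquad f(p,u)\le\mathbb E_pT_u+\Lambda\min\{r^2,w\}.$$
For $\Lambda\ge1$, a *$\Lambda$-certificate* for $\Gamma$ is a triple $(q,W,T)$ with $q\in\Delta_{\mathcal A}$ such that:

1. $|W|\le50$, and $\mathbb E_pW^2\le50w$ for all $p$.
2. The tests $T_u$ certify $(d^2(p,q)-\Lambda r^2)_++(w-50/H)_+$ at cost $\Lambda$.

The oracle will make the test term small for all comparators at once. The minimum with $w$ then limits the influence of episodes on which the comparator is poor. The learner cannot observe $r^2$, but it can observe $W$ and discard the episode when $W$ accumulates.

> **Algorithm 1: Calibrated forward training**
>
> **Input:** Accuracy $\varepsilon$, batch size $n_0$, and a certificate $(q_\Gamma,W_\Gamma,T_{\Gamma,\cdot})$ for each $\Gamma$, with $|T|\le M$. Set $B=C\log(2/\varepsilon)$ and $\gamma=\varepsilon/(100H)$.
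>
> **For** $h=1,\dots,H$, set $\Gamma_s$ to be uniform at all states of step $h$, and repeat:
> 1. Draw $n_0$ fresh episodes. In each, compute $W_j=W_{\Gamma_{s_j}}(y_j)$ for $j<h$. Set $I_h=0$ if some run of consecutive $W_j$ sums to more than $B$, and $I_h=1$ otherwise.
> 2. Use the oracle to find $\pi\in\Pi$ maximizing the sample mean of $I_h\,T_{\Gamma_{s_h},\pi(s_h)}(y_h)$.
> 3. If this mean is at most $2\gamma$, move to the next $h$.
> 4. Otherwise, at all states of step $h$, update $\Gamma_s(y)\propto\Gamma_s(y)\exp\big(\gamma\,T_{\Gamma_s,\pi(s)}(y)/M^2\big)$.
>
> **Output:** $\hat\pi(s)=q_{\Gamma_s}$.

**Theorem 3.2 (Certificates - Imitation).** Suppose every forecast has a $\Lambda$-certificate with tests bounded by $M$, and let $\varepsilon,\delta\in(0,1)$. For a suitable $n_0$, with probability at least $1-\delta$, Algorithm 1 uses $\mathrm{poly}(H,M,m,\log|\mathcal A|,\log(|\Pi|/\delta),1/\varepsilon)$ episodes and oracle calls, and
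$$\mathrm{Err}(\hat\pi)\le C\Lambda\log(2/\varepsilon)\cdot\mathrm{OPT}+\varepsilon.$$

The proof is in Appendix B.

**Solving the subproblem:** Step 2 has the form (1), and an additive optimization error of $\gamma$ does not affect the theorem. Step 4 is entropic follow-the-regularized-leader on the forecast. It is stored implicitly, since $\Gamma_s$ can be computed at any state by replaying the oracle's answers. The policy's parameters never enter the analysis.

## 4 Repeated Labels

With one label, the expected loss at a state is linear in $p$. A $1/H$ fraction of episodes, each misleading at all $H$ steps, can then cancel the evidence from all the others. With two labels we can estimate $\langle v,p-q\rangle^2$ without bias, for any direction $v$. This quantity is never negative, which limits such cancellation.

Given $\Gamma$ on pairs $(a,a')$, let $q$ be the average of its two marginals. With $1_a$ the indicator vector of $a$, define
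$$X=\tfrac12(1_a+1_{a'})-q,\qquad Y=\operatorname{sym}\big[(1_a-q)(1_{a'}-q)^\top\big],\qquad \Sigma=\mathbb E_\Gamma Y,$$
where $\operatorname{sym}$ takes the symmetric part. For $S\ge1$, let $K$ attain
$$\tau=\max\Big\{\langle K,\Sigma\rangle:\ K\succeq0,\ \ K_{aa}\le1\ \text{for all }a,\ \ \textstyle\sum_aq_aK_{aa}\le S^{-2}\Big\}.\tag{2}$$
The dual of (2) yields a set $Z$ of rare actions, with $q(Z)\le S^{-2}$, outside which $\Sigma$ is dominated by a multiple of $\operatorname{diag}(q)$. We use a linear test on $Z$ and a quadratic test elsewhere. An episode distributed according to $q$ has at most $H/S^2$ rare actions in expectation, and the certificate can afford about $S$ of them. This leads to $S=H^{1/3}$.

**Theorem 4.1 (Two Labels).** For $m=2$, every forecast has a $CH^{1/3}$-certificate with tests bounded by $CH$. Hence, for every MDP, expert and finite class, Algorithm 1 achieves
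$$\mathrm{Err}(\hat\pi)\le CH^{1/3}\log(2/\varepsilon)\cdot\mathrm{OPT}+\varepsilon$$
with probability at least $1-\delta$. Apart from the oracle, it performs polynomially many elementary operations and solves polynomially many $|\mathcal A|\times|\mathcal A|$ semidefinite programs.

Since the factor does not depend on $|\mathcal A|$, we can treat a block of $m/2$ labels as a single action. This handles errors too small for $m$ labels to detect, and a separate test handles the larger ones.

**Theorem 4.2 (Any Number of Labels).** Every forecast has a $\Lambda$-certificate with tests bounded by $CH$, where
$$\Lambda=CH\quad\text{if }m=1,\qquad \Lambda=C\big(1+(H/m)^{1/3}\big)\log(8H)\quad\text{if }m\ge2.$$

Both theorems are proved in Appendix C. For growing $m$ the numbers of episodes and oracle calls remain polynomial, but we do not claim this for the computation between calls.

## 5 Lower Bounds

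**Theorem 5.1 (Oracle Lower Bound).** Fix $H,m\ge1$ and $Q\ge2$. Let $k=\min\{m,\lceil16+\log_2(QH)\rceil\}$, and set
$$\Lambda_*=\frac H2\quad\text{if }m=1,\qquad \Lambda_*=\Big(\frac{H}{mk^4}\Big)^{1/3}\quad\text{if }m\ge2.$$
Suppose $\Lambda_*\ge2$. There are a known MDP with two actions and an integer $N$ with $\log N\le CH\log Q$ for which the following holds. For every learner using at most $Q$ episodes and $Q$ oracle calls, some expert and some class of size $N$ satisfy
$$\mathbb E\,\mathrm{Err}(\hat\pi)\ge\frac{\Lambda_*}{500}\,\mathrm{OPT}+\frac1{100}.$$

The proof is in Appendix D. Any budget polynomial in $H$, $m$ and $\log N$ is covered by some $Q=(Hm)^{O(1)}$, which gives the table in Section 1.1. For $m\le2$, the factor $\Lambda_*$ does not depend on $Q$.

With unrestricted access to $\Pi$, a constant factor is attainable at constant accuracy from $O(\log N)$ ordinary demonstrations (Rohatgi et al., 2025). The benefit of the second label is therefore computational.

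## 6 Other Related Work

The closest results are those of Rohatgi et al. (2025) and Jiang et al. (2026). Theorem 5.1 extends the $\Omega(H)$ barrier of the former to all single-label oracle algorithms, and Theorem 4.1 escapes it using two labels and an output outside the class. The latter work concerns linear policies without a supervised oracle, so its model differs from ours. Our losses need not be convex even for linear policies.

Other benefits of interaction are known under value realizability (Viano et al., 2026), noisy experts (Sriraman et al., 2026) and structured misspecification (Zhang et al., 2026). Li and Zhang (2024) give an oracle-efficient interactive algorithm that assumes exploratory state samples. For deterministic labels, Feige et al. (2015) and Ahmadi et al. (2024) control errors on groups of examples by reweighting calls to a classification oracle.

Several of our tools are borrowed. Training one step at a time is due to Ross and Bagnell (2010), and the alarm is the cumulative-sum rule of Page (1954). The inner loop is the boosting procedure behind multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). Johnson et al. (2024) and Ahdritz et al. (2025) forecast repeated labels to quantify uncertainty. Program (2) is a weighted Grothendieck–Pietsch factorization (see Tropp, 2009), and the choice of center in Appendix C.3 follows Birgé (2006). The lower bound uses moment-matched priors, as in Wu and Yang (2016), in an oracle model similar to that of Hazan and Koren (2016).

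## 7 Discussion

For reductions of imitation to supervised learning, we showed that (i) one label per state forces linear compounding, (ii) a second label reduces it to a cube root, and (iii) further labels help at the rate $m^{-1/3}$. Several questions remain open: (i) can the logarithmic factors be removed, (ii) can our large polynomial sample bound be made near-linear in $\log|\Pi|/\varepsilon$, and (iii) can the computation between oracle calls be made polynomial for all $m$?

---

# Supplementary Material

**Organization of the Appendix**

- A. Definitions and Standard Facts
- B. Proof of Theorem 3.2
- C. Proofs for Section 4
- D. Proof of Theorem 5.1

## A Definitions and Standard Facts

The distance $d$ is a metric, with $d^2\le2$ and $\|p-q\|_1\le2d(p,q)$. The affinity $1-d^2/2$ is multiplicative over products. Writing $p^n=p^{\otimes n}$, this gives
$$\tfrac12\min\{1,nd^2(p,q)\}\le d^2(p^n,q^n)\le nd^2(p,q).\tag{3}$$
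We also use three classical results.

- **Freedman's inequality** (Freedman, 1975). Let a martingale start at $0$ and have increments bounded by $L$. The probability that its absolute value reaches $t$ while its predictable variance is at most $v$ is at most $2\exp(-t^2/(2v+2Lt))$.
- **Robust tests** (Birgé, 2013). For $u\ne u'$ there are complementary events $E_{u,u'},E_{u',u}\subseteq\mathcal A^n$ such that $p^n(E_{u,u'})\ge1-e^{-nd^2(u,u')/8}$ whenever $d(p,u)\le d(u,u')/4$, and likewise with $u$ and $u'$ exchanged.
- **Markov's polynomial inequality.** If $f$ has degree at most $k$, then $\|f'\|_\infty\le2k^2\|f\|_\infty/L$ on an interval of length $L$.

For a policy $\pi$ and an expert trajectory, define
$$r_h=d(\pi_e(s_h),\pi(s_h)),\qquad R=\sum_hr_h^2,\qquad F(\pi)=\mathbb E\min\{1,R\}.$$
The next lemma is a form of the classical Hellinger-process estimates (Jacod and Shiryaev, 2003). Jiang et al. (2026) also use its first inequality. We prove it for completeness.

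**Lemma A.1.** $F(\pi)/6\le\mathrm{Err}(\pi)\le14F(\pi)$.

*Proof.* Let $L_h=\prod_{j\le h}\sqrt{\pi(a_j|s_j)/\pi_e(a_j|s_j)}$, and let time $h$ reveal the trajectory through $s_{h+1}$. Then $L_h^2$ is a supermartingale, and $L_h$ has conditional mean $L_{h-1}(1-r_h^2/2)$. So every stopping time $\rho\le H$ satisfies
$$\mathbb E(L_\rho-1)^2\le2-2\mathbb EL_\rho=\mathbb E\sum_{h\le\rho}L_{h-1}r_h^2\le2-2\mathbb EL_H=\mathrm{Err}(\pi).$$

First stop when $L_h<1/2$, or at $H$. Then
$$F\le\mathbb E\sum_{h\le\rho}r_h^2+\Pr(L_\rho<1/2)\le2\,\mathrm{Err}+4\,\mathrm{Err}.$$

Next stop at the first $0\le h<H$ with $L_h>2$ or $\sum_{j\le h+1}r_j^2>1$, or else at $H$. Now $2-2\mathbb EL_\rho\le2F$. On $\{\rho<H\}$ we have $L_\rho\le2\cdot\mathbf 1\{R>1\}+2(L_\rho-1)^2$. Therefore
$$\mathrm{Err}\le2-2\mathbb EL_\rho+2\,\mathbb E[L_\rho\mathbf 1\{\rho<H\}]\le2F+2(2F+4F).\qquad\blacksquare$$

## B Proof of Theorem 3.2

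**Calibration.** Let $J=\lceil2M^2m\ln|\mathcal A|/\gamma^2\rceil+1$ and $n_0=\lceil2M^2\gamma^{-2}\ln(2|\Pi|JH/\delta)\rceil$. Each iteration uses fresh episodes. By Hoeffding's inequality, with probability at least $1-\delta$, all sample means in the first $J$ iterations of every step are within $\gamma$ of their expectations, for all $\pi\in\Pi$. We work on this event.

At step $h$, the potential $\mathbb E[-I_h\ln\Gamma_{s_h}(y_h)]$ is nonnegative and starts at most $m\ln|\mathcal A|$. The indicator $I_h$ depends only on earlier steps, so it is fixed during the inner loop. Put $\alpha=\gamma/M^2$. Since $\mathbb E_\Gamma T\le0$, Hoeffding's lemma bounds the log-normalizer of an update by $\alpha^2M^2/2$. Each update thus lowers the potential by at least
$$\alpha\gamma-\alpha^2M^2/2=\gamma^2/(2M^2).$$
The loop therefore ends within $J$ iterations, and then
$$\mathbb E\big[I_h\,T_{\Gamma_{s_h},\pi(s_h)}(y_h)\big]\le3\gamma\qquad\text{for all }\pi\in\Pi.\tag{4}$$

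Fix the final forecasts and any $\pi\in\Pi$, and consider a fresh episode. Let $\mathcal F_h$ be its history up to $s_h$, before $y_h$ is drawn. Define
$$w_h=\mathbb E[W_h\mid\mathcal F_h]\ge0,\qquad \zeta_h=\big(d^2(\pi_e(s_h),\hat\pi(s_h))-\Lambda r_h^2\big)_+,\qquad D=\sum_hI_h(w_h-50/H)_+.$$
All of $I_h,w_h,r_h,\zeta_h$ are $\mathcal F_h$-measurable. Definition 3.1 and (4) give
$$\mathbb E\sum_hI_h\zeta_h+\mathbb ED\le0.03\varepsilon+\Lambda\,\mathbb E\sum_hI_h\min\{r_h^2,w_h\}.\tag{5}$$

**Episodes on which $\pi$ is poor.** Let $\sigma$ be the first $h$ with $\sum_{j\le h}r_j^2>1$, or $\infty$ if there is none. The steps before $\sigma$ contribute at most $F(\pi)$ to the last expectation in (5).

The steps $h\ge\sigma$ with $I_h=1$ form a run. By the definition of $I_h$, its monitors sum to at most $B$ if the last one is omitted. Since $\{\sigma\le h\}\in\mathcal F_h$,
$$\mathbb E\sum_{h\ge\sigma}I_hw_h=\mathbb E\sum_{h\ge\sigma}I_hW_h\le(B+50)\Pr(R>1).$$
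The right side of (5) is therefore at most $0.03\varepsilon+\Lambda(B+51)F(\pi)$.

**Alarms.** Suppose $D\le1$. Then $\sum_hI_hw_h\le51$, so the martingale $\sum_{j\le h}I_j(W_j-w_j)$ has predictable variance at most $50\cdot51$. Its increments are bounded by $100$. If also $I_H=0$, its absolute value must reach $(B-51)/2$. For a large enough constant in $B$, Freedman's inequality gives
$$\Pr(I_H=0)\le\Pr(D>1)+0.03\varepsilon\le\mathbb ED+0.03\varepsilon.$$

Combining these bounds,
$$F(\hat\pi)\le\Pr(I_H=0)+\mathbb E\sum_hI_h\zeta_h+\Lambda F(\pi)\le0.06\varepsilon+\Lambda(B+52)F(\pi).$$
Applying Lemma A.1 to both sides proves the theorem. $\blacksquare$

## C Proofs for Section 4

### C.1 Basic Rules and the Case of One Label

Certified quantities can be added and multiplied by positive constants, and their tests and costs combine in the same way. We use two further rules, for $\Lambda\ge1$.

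**Rule 1.** Suppose $\mathbb E_\Gamma T_u\le0$ and $\mathbb E_pT_u\ge\max\{g-\Lambda'r^2,\,-\Lambda w\}$, where $g\ge0$ and $0\le\Lambda'\le\Lambda$. Then $(g-\Lambda'r^2)_+$ is certified at cost $\Lambda$. This is immediate where the quantity is positive. Elsewhere it follows from $\mathbb E_pT_u\ge-\Lambda\min\{r^2,w\}$.

**Rule 2.** If $\zeta=(d^2(p,q)-\Lambda r^2)_+$ is certified at cost $\Lambda$ and $c\ge1$, then $\min\{w,c\,d^2(p,q)\}$ is certified at cost $2c\Lambda$. Indeed, this minimum is at most $c\zeta+c\Lambda\min\{r^2,w\}$.

For $G\subseteq\mathcal A$, and with $0/0=0$, define
$$v_G=\mathbf 1_G\,\frac{u-q}{u+q},\qquad \Delta_G=\langle v_G,u-q\rangle=\sum_a(u_a+q_a)v_G(a)^2.$$
Write $p-u=2\sqrt u(\sqrt p-\sqrt u)+(\sqrt p-\sqrt u)^2$. Since $|v_G|\le1$, Cauchy–Schwarz gives $|\langle v_G,p-u\rangle|\le2r\sqrt{\Delta_G}+r^2$. Hence
$$2\langle v_G,p-q\rangle-\Delta_G\ge\tfrac12\Delta_G-10r^2.\tag{6}$$
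Also,
$$\Delta_{\mathcal A}\ge d^2(u,q)\ge\tfrac12d^2(p,q)-r^2.\tag{7}$$

For $m=1$, take $q=\Gamma$, $W=1/H$ and $T_u(a)=8\langle v_{\mathcal A},1_a-q\rangle$. By (6) and (7), $\mathbb E_pT_u\ge d^2(p,q)-42r^2$. Moreover $|T_u|\le16=16Hw$. Rule 1 gives a $42H$-certificate, which proves the first case of Theorem 4.2.

### C.2 Proof of Theorem 4.1

The theorem follows from Theorem 3.2 and the next lemma with $\beta=1/H$. The claim about computation holds because the construction needs only the primal and dual solutions of (2).

**Lemma C.1.** Let $\beta\in(0,1]$ and $S=\beta^{-1/3}$. Let $\Gamma$ be a forecast on $\mathcal A^2$ with average marginal $q$. There is a monitor with $|W|\le7$ and $\mathbb E_pW^2\le22w$ for which both $(d^2(p,q)-82r^2)_+$ and $(w-11\beta)_+$ are certified at cost $CS$, by tests bounded by $CS^2$.

*Proof.* We use $X,Y,\Sigma,K,\tau$ from Section 4. Put
$$e=p-q,\qquad \|x\|_K^2=x^\top Kx,\qquad \kappa(p)=\sum_ap_aK_{aa}.$$
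Then $\mathbb E_\Gamma X=0$, $\mathbb E_pX=e$ and $\mathbb E_pY=ee^\top$. Since $\|x\|_K\le\|x\|_1$, we have $|\langle K,Y\rangle|\le4$ and $0\le\tau\le4$.

**Step 1: Rare actions.** Program (2) is strictly feasible. By duality there are $\lambda\ge0$ and $g\in\mathbb R_+^{\mathcal A}$ with
$$\Sigma\preceq\operatorname{diag}(\lambda q+g),\qquad \lambda S^{-2}+\sum_ag_a=\tau.$$
Let $Z=\{a:g_a>S^2\tau q_a\}$ and $\sigma^2=2S^2\tau+S^{-2}$. Then $q(Z)\le S^{-2}$, and
$$v^\top\Sigma v\le\sigma^2\sum_aq_av_a^2\qquad\text{whenever $v$ vanishes on }Z.\tag{8}$$

**Step 2: The monitor.** Define
$$W=\langle K,Y\rangle+K_{aa}K_{a'a'}+\frac{\mathbf 1\{a\in Z\}}S+\min\Big\{1,\frac{\sigma^2}S\Big\}.$$
Then $|W|\le7$, and
$$w=\|e\|_K^2+\kappa(p)^2+\frac{p(Z)}S+\min\{1,2S\tau+\beta\}.$$
The last term is at least $\max\{\beta,\tau/4\}$.

We have $\|q\|_K^2\le\kappa(q)\le S^{-2}$. By Cauchy–Schwarz and independence of the two labels,
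$$\mathbb E_p\langle K,Y\rangle^2\le\big(\mathbb E_p\|1_a-q\|_K^2\big)^2\le\big(2\kappa(p)+2S^{-2}\big)^2\le8w.$$
The rest of $W$ lies in $[0,3]$ and has mean at most $w$. Thus $\mathbb E_pW^2\le22w$.

Since $p_a\le2q_a+2(\sqrt{p_a}-\sqrt{q_a})^2$, both $\kappa(p)$ and $p(Z)$ are at most $2S^{-2}+2d^2(p,q)$. Together with $\|e\|_K^2\le4d^2(p,q)$, this gives
$$w\le11\beta+22d^2(p,q)+2S\tau.\tag{9}$$

**Step 3: A quadratic test.** Suppose $t,\Delta\ge0$ and $v^\top\Sigma v\le t\Delta$. Define
$$T[v,\Delta,t]=\frac{v^\top Yv+2t\langle v,X\rangle-t\Delta}{t+\Delta}.$$
Its mean under $\Gamma$ is at most zero. With $x=\langle v,e\rangle$, completing the square in two ways gives
$$\mathbb E_pT[v,\Delta,t]=2x-\Delta+\frac{(x-\Delta)^2}{t+\Delta}=-t+\frac{(x+t)^2}{t+\Delta}\ge\max\{2x-\Delta,\,-t\}.\tag{10}$$
Below, $t+\Delta=0$ occurs only when $v=0$, and we then set the test to zero.

**Step 4: Certifying the error.** Let
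$$T_1=T[v_{Z^c},\Delta_{Z^c},\sigma^2],\qquad T_2=2\langle v_Z,X\rangle.$$
The condition of Step 3 holds by (8), and $\mathbb E_\Gamma T_2=0$. By (6), (7) and (10),
$$4\,\mathbb E_p(T_1+T_2)\ge2\Delta_{\mathcal A}-80r^2\ge d^2(p,q)-82r^2.$$
Using $r^2\le2$ and $q(Z)\le S\beta$, we also have
$$\mathbb E_pT_1\ge-\min\{\sigma^2,20\}\ge-20Sw,\qquad \mathbb E_pT_2\ge-2\big(p(Z)+q(Z)\big)\ge-2Sw.$$
By Rule 1, $(d^2(p,q)-82r^2)_+$ is certified at cost $88S$.

**Step 5: Certifying the monitor.** Let $v=K(u-q)$ and $\Delta=\|u-q\|_K^2$. If $\Delta>0$, then $vv^\top/\Delta\preceq K$, so this matrix is feasible in (2). If $\Delta=0$, then $v=0$. In both cases $v^\top\Sigma v\le\tau\Delta$. The test
$$T_3=\tau-\langle K,Y\rangle+T[v,\Delta,\tau]$$
therefore has mean at most zero under $\Gamma$. The two bounds in (10) give
$$\mathbb E_pT_3\ge\tau-\|p-u\|_K^2\ge\tau-4r^2,\qquad \mathbb E_pT_3\ge-\|e\|_K^2\ge\tau-5w.$$
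So $\tau$ is certified at cost $5$. By (9),
$$(w-11\beta)_+\le\min\{w,22d^2(p,q)\}+2S\tau,$$
and by Step 4 and Rule 2 this is certified at cost $CS$.

Finally, $\sigma^2\ge S^{-2}$ gives $|T_1|\le10S^2$, and $|T_2|\le4$. In Step 5 we have $|v^\top Yv|\le4\Delta$ and $\Delta\le4$, so $|T_3|\le C$. All tests are thus bounded by $CS^2$. $\blacksquare$

### C.3 Proof of Theorem 4.2 for $m\ge2$

Let $n=\min\{\lfloor m/2\rfloor,H\}$, and view the first $2n$ labels as two labels in $\mathcal A^n$. Apply Lemma C.1 to this action set with $\beta=n/H$, so that $S=(H/n)^{1/3}$. We obtain $\bar q\in\Delta_{\mathcal A^n}$ and a monitor $\bar W$. We use the lemma at the pair $(p^n,u^n)$, and write $\bar w=\mathbb E_p\bar W$.

For $E\subseteq\mathcal A^n$, let $\mathbf 1_E$ be the indicator averaged over the two blocks. Its mean is $\bar q(E)$ under $\Gamma$ and $p^n(E)$ under $p$. Set $\ell=32\ln(8H)$.

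**Step 1: The center.** Given $q\in\Delta_{\mathcal A}$, write $\delta_u=d(u,q)$, and call $u$ *far* if $\delta_u^2\ge\ell/n$. We choose $q$ so that:

- (a) $d^2(p^n,q^n)\le32\,d^2(p^n,\bar q)$ for all $p$.
- (b) Each far $u$ has an event $E_u\subseteq E_{u,q}$ with $\bar q(E_u)\le1/2$, and with $p^n(E_u)\ge3/4$ whenever $r\le\delta_u/8$.

Suppose first that $\min_qd(q^n,\bar q)\le1/4$, and let $q$ be a minimizer. The triangle inequality gives (a). For (b), take $E_u=E_{u,q}$, which satisfies $\bar q(E_u)\le q^n(E_u)+1/4\le1/2$.

Otherwise (a) holds for every $q$. Define
$$\rho(u)=\sup\{d(u,u'):\bar q(E_{u,u'})\le1/2\},$$
with the empty supremum equal to zero. Choose $q$ with $\rho(q)\le\inf\rho+\frac14\sqrt{\ell/n}$. Since $E_{u,q}$ and $E_{q,u}$ are complementary, $\max\{\rho(u),\rho(q)\}\ge\delta_u$. A far $u$ thus has $\rho(u)\ge3\delta_u/4$, so some $u'$ satisfies $d(u,u')\ge\delta_u/2$ and $\bar q(E_{u,u'})\le1/2$. Take $E_u=E_{u,q}\cap E_{u,u'}$. When $r\le\delta_u/8$, its probability under $p^n$ is at least $1-2e^{-\ell/32}\ge3/4$.

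**Step 2: The monitor.** Let $\chi=\sup_{u\text{ far}}\delta_u^2\,\bar q(E_u)$. Choose a far $u_0$ attaining at least $\chi/2$, and let $V=\delta_{u_0}^2\mathbf 1_{E_{u_0}}$. If no $u$ is far, set $\chi=V=0$. Define
$$W=\bar W/n+V+\chi.$$
Then $|W|\le11$ and $\mathbb E_pW^2\le44w$. We have $d^2(p^n,u^n)\le nr^2$ and $\bar w\le nw$. Hence a quantity certified by Lemma C.1, once divided by $n$, is certified for $W$ at the same cost.

**Step 3: Certifying the error.** Let $\Lambda_1=C\ell S$ with $C$ large, and let $\zeta=(d^2(p,q)-\Lambda_1r^2)_+$. If $\zeta>0$, then $r\le d(p,q)/9$, so $r\le\delta_u/8$ and $d^2(p,q)\le2\delta_u^2$.

Suppose $u$ is not far. When $\zeta>0$ we have $nd^2(p,q)\le2\ell$, so (3) and (a) give $nd^2(p,q)\le128\ell\,d^2(p^n,\bar q)$. Therefore
$$\zeta\le\frac{128\ell}n\big(d^2(p^n,\bar q)-82\,d^2(p^n,u^n)\big)_+,$$
and Lemma C.1 supplies a test for $u$ at cost $\Lambda_1$.

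Suppose $u$ is far, and use $T_u=8\delta_u^2(\mathbf 1_{E_u}-\bar q(E_u))$. If $r\le\delta_u/8$, then (b) gives $\mathbb E_pT_u\ge2\delta_u^2\ge\zeta$. Otherwise $\zeta=0$, and
$$\mathbb E_pT_u\ge-8\min\{\chi,\delta_u^2\}\ge-512\min\{w,r^2\}.$$
So $\zeta$ is certified at cost $\Lambda_1$.

**Step 4: Certifying the monitor.** We have
$$(w-16/H)_+\le\frac{(\bar w-11\beta)_+}n+(\mathbb E_pV-1/H)_++\chi\,\mathbf 1\{\chi>4/H\}.$$
Lemma C.1 certifies the first term.

If $d(p,q)\le\delta_{u_0}/4$, then $\mathbb E_pV\le2e^{-\ell/8}\le1/H$. Otherwise $\mathbb E_pV\le16d^2(p,q)$. The second term is thus at most $\min\{w,16d^2(p,q)\}$, and Rule 2 certifies it at cost $32\Lambda_1$.

Finally, if $\chi>4/H$, then
$$\chi/4\le\mathbb E_\Gamma V-1/H\le\mathbb E_p\big[\mathbb E_\Gamma V-V\big]+(\mathbb E_pV-1/H)_+.$$
The bracket has mean zero under $\Gamma$, so the third term is certified at cost $C\Lambda_1$.

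We obtain a $C\ell S$-certificate. Its tests are bounded by $C(1+\ell S^2/n)\le CH$. $\blacksquare$

## D Proof of Theorem 5.1

We hide a good policy among random decoys. The labels will reveal nothing about its value at any single state, and we show that the oracle then almost never returns it.

Set $\eta=1/\Lambda_*\le1/2$, $b=1/(\eta H)$ and $\kappa=10^{-3}$. We identify a distribution on $\{0,1\}$ with its probability of action $1$. Note that $2b\le1/m$: for $m=1$ we have $b=1/2$, and for $m\ge2$ we have $mb=\eta^2/k^4$.

### D.1 Two Priors with Nearly the Same Labels

On polynomials of degree at most $k$, with the supremum norm on $[0,1/m]$, consider the functional
$$f\mapsto\tfrac12f(0)+\tfrac12f(2b)-f(b).$$
Its absolute value is at most $\frac{b^2}2\|f''\|_\infty\le2k^4m^2b^2\|f\|_\infty$, by Markov's polynomial inequality. By the Hahn–Banach theorem it is represented by a signed measure $\nu_+-\nu_-$ on $[0,1/m]$ of total variation at most $2k^4m^2b^2$. The functional vanishes on constants, so both parts have the same mass $\omega\le k^4m^2b^2\le1$. For $m=1$ the functional is zero, and we take $\omega=0$.

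The probability measures
$$\mu_0=\frac{\delta_b+\nu_+}{1+\omega},\qquad \mu_1=\frac{\frac12\delta_0+\frac12\delta_{2b}+\nu_-}{1+\omega}$$
have equal moments through degree $k$. Let $\Gamma_i$ be the law of $m$ labels when $p\sim\mu_i$.

If $k=m$, then $\Gamma_0=\Gamma_1$. In general, the probability of a label event is a polynomial in $p$. Expanding the event's indicator multilinearly shows that the coefficient of $p^j$ is at most $2^j\binom mj$ in absolute value. So in all cases
$$\mathrm{TV}(\Gamma_0,\Gamma_1)\le\sum_{k<j\le m}\frac{2^j}{j!}\le e^42^{-k}\,\mathbf 1\{k<m\}\le\frac\kappa{QH}.\tag{11}$$

### D.2 The Instance

The states are pairs $(x,h)$, with $x$ one of $\lceil Q^2/\kappa\rceil$ *rows*. An episode draws a uniform row and visits its $H$ states in order, whatever the actions. We may therefore give the learner all $Q$ episodes in advance. Their rows are distinct except with probability $\kappa$.

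For $c\in\{-1,0,1\}^{\mathcal S}$, let $\pi_c(s)=(1+c(s))b$. We draw the expert and a vector $c^*$ as follows, independently across rows.

1. A row is *flipped* with probability $\eta/(1+\eta)$, and is *regular* otherwise.
2. Every state of a flipped row is *active*. Each state of a regular row is active independently with probability $\eta$.
3. At an inactive state, draw $\pi_e(s)\sim\mu_0$ and set $c^*(s)=0$.
4. At an active state, draw a uniform sign $z$. With probability $1/(1+\omega)$ set $\pi_e(s)=(1+z)b$, and otherwise draw $\pi_e(s)\sim\nu_-/\omega$. Set $c^*(s)=z$ in a regular row and $c^*(s)=-z$ in a flipped row.

The draws in items 3 and 4 are independent across states. At an active state, $\pi_e(s)$ has law $\mu_1$.

At each state of a regular row, $\pi_{c^*}$ differs from the expert with probability at most $\omega$, and their squared distance is at most $2/m$. Since $H\omega/m\le\eta$,
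$$\mathbb E\,\mathrm{Err}(\pi_{c^*})\le2\eta+2H\omega/m\le4\eta.\tag{12}$$

Let $\lambda$ be the law on $\{-1,0,1\}$ that gives mass $\eta/(1+\eta)$ to each of $\pm1$. Draw decoys $c_1,\dots,c_N$ independently from $\lambda^{\otimes\mathcal S}$, and draw $i^*$ uniformly from the second half of the indices. The class is the list $(\pi_{c_i})_{i\le N}$, with entry $i^*$ replaced by $\pi_{c^*}$.

### D.3 Hiding the Good Policy

Condition on distinct rows. Consider an *idealized* experiment in which the labels at inactive states are drawn from $\Gamma_1$ instead of $\Gamma_0$. By (11), this changes the joint law of $c^*$ and the data by at most $\kappa$ in total variation.

In the idealized experiment, the labels are independent of which rows are flipped and which states are active. Given the data, a state is thus active in a regular row with probability $\eta/(1+\eta)$, and it lies in a flipped row with the same probability. The sign $z$ has the same conditional law in both cases, and it enters $c^*$ with opposite signs. Hence, given the data, the rows of $c^*$ are independent and every coordinate has law $\lambda$.

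Call $f$ *additive* if $f(c)=\sum_sf_s(c(s))$. Every oracle objective is additive.

**Lemma D.1.** Let $c$ have independent rows, with every coordinate distributed as $\lambda$. For every additive $f$ and every threshold $t$,
$$\Pr(f(c)<t)^H\le H\cdot\lambda^{\otimes\mathcal S}(f<t).$$

*Proof.* Take independent copies $c^{(1)},\dots,c^{(H)}$, with indices read modulo $H$, and define $\tilde c^{(j)}(x,h)=c^{(j+h)}(x,h)$. Each $\tilde c^{(j)}$ has law $\lambda^{\otimes\mathcal S}$, because the entries of one row come from different copies. Additivity gives $\sum_jf(\tilde c^{(j)})=\sum_jf(c^{(j)})$. So if every $f(c^{(j)})$ is below $t$, then some $f(\tilde c^{(j)})$ is below $t$. A union bound completes the proof. $\blacksquare$

Set $\theta=(\kappa/Q)^H/H$. The sets $\{f<t\}$ are halfspaces in $3|\mathcal S|$ indicator coordinates, on a domain of $3^{|\mathcal S|}$ points. By Sauer's lemma there are at most $\exp(C|\mathcal S|^2)$ of them. Take $N=2\lceil C|\mathcal S|^2/\theta\rceil$ with a larger constant, so that $\log N=O(H\log Q)$.

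By a union bound, except with probability $\kappa$, every such set of measure at least $\theta$ contains one of the first $N/2$ decoys. On this event, every additive $f$ satisfies $\lambda^{\otimes\mathcal S}(f<t_f)<\theta$, where $t_f=\min_{i\le N/2}f(c_i)$. In the idealized experiment, Lemma D.1 then gives
$$\Pr\big(f(c^*)<t_f\mid\text{data, decoys}\big)\le\kappa/Q.\tag{13}$$

Now compare the real run of the learner with a *decoy run*, which uses the same data and random seed but leaves entry $i^*$ unreplaced. The calls of the decoy run are determined by the data, decoys and seed. Since ties favor the first half of the list, the two runs agree unless one of these calls does one of the following:

- It returns or looks up the index $i^*$. This has probability at most $2Q/N\le\kappa$.
- It has an objective with $f(c^*)<t_f$. By (13), this has probability at most $\kappa$ in total.

We add $\kappa$ each for repeated rows, the idealization and the choice of decoys. In the original experiment, the runs thus differ with probability at most $5\kappa$.

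### D.4 The Error on Unseen Rows

Fix an unvisited row. Let $P$ be the expert's law on action sequences in that row, and let $P'$ be an independent copy of $P$. The law $\hat P$ produced by the decoy run is independent of both. The triangle inequality gives
$$\mathbb E\,d^2(\hat P,P)\ge\tfrac14\,\mathbb E\,d^2(P,P').$$

Condition on $P'$ and on whether the row of $P$ is flipped. Independently at each step, $\pi_e(s)$ takes each of the values $0$ and $2b$ with probability at least $\eta/4$. One of these two values is at squared distance at least $b/2$ from the corresponding factor of $P'$. The expected affinity of $P$ and $P'$ is therefore at most
$$(1-\eta b/16)^H\le e^{-1/16}.$$
It follows that $\mathbb E\,d^2(\hat P,P)\ge(1-e^{-1/16})/2\ge0.03$.

The error of a policy is the average of these squared distances over the rows, and at most a $\kappa$ fraction of the rows is visited. Errors are at most $2$, so the real run satisfies
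$$\mathbb E\,\mathrm{Err}(\hat\pi)\ge0.03(1-\kappa)-10\kappa\ge0.019.$$
By (12), $\mathbb E[\Lambda_*\,\mathrm{OPT}/500]\le0.008$. Hence some fixed class and expert satisfy $\mathbb E\,\mathrm{Err}(\hat\pi)\ge\Lambda_*\,\mathrm{OPT}/500+1/100$. $\blacksquare$
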